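# Contextual Bandits with Known Reward Functions and Reactive Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a contextual bandit with a known reward function, the agent sees a context, pulls one of $K$ arms and observes that arm's random state. The reward is a known function of the context and the state, so one pull is informative about all contexts. For contexts fixed in advance, this gives regret $\tilde O(\sqrt{KT})$ in $T$ trials, however many contexts and states there are. We ask what happens when the contexts react to the states observed so far. For $L$ states, we show that the minimax regret is
$$\min\Big\{T,\ \sqrt{KLT},\ \sqrt K\,T^{3/4}\ln^{1/4}(1+KL/T)\Big\}$$
up to a factor $O(\sqrt{\ln T})$ in each direction, uniformly in $K$ and $L$. For $K\le L\le T/K$, the rate is $K^{3/4}L^{1/4}\sqrt T$. Policies that compare empirical means pay the square root of $L$ instead of its fourth root, whatever confidence bounds they use. Our policy tests each context only on states observed after it, and fits a minimum relative entropy distribution to these tests. We also determine the minimax regret, up to powers of $\ln T$, for Lipschitz rewards on every compact metric state space. On $[0,1]^D$ with fixed $K$, it is $\tilde\Theta(\sqrt T)$ for $D\le4$ and $\tilde\Theta(T^{3/4-1/D})$ for $D>4$.

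## I. Introduction

Sakulkar and Krishnamachari [1] introduced a bandit model in which the reward is $g(y,x)$, where $y$ is the context, $x$ is the state of the chosen arm and $g$ is known. Their policy DCB($\epsilon$) evaluates an arm by replaying its past states against the current context. The resulting average is reliable because the context is drawn independently of those states.

In a system with feedback, the next context is produced by a process that has seen the earlier outcomes. It may then reward exactly those states that the agent's sample underrepresents. We ask how much of the benefit of knowing $g$ survives in this case.

One remedy is to use confidence bounds that hold for all contexts at once. With $L$ states, this multiplies the regret by about $\sqrt L$. We show that this remedy is essentially optimal when $L\le K$ and can be improved polynomially when $L$ is larger.

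### A. Motivating Examples

*1) Channel selection for adaptive traffic.* Each channel has $L$ quality levels. The context is the utility that the application currently assigns to each level. An application that adapts its encoding to recent deliveries makes this utility depend on past channel states.

*2) Computational offloading.* A server's state is a vector of $D$ attributes, and each job has its own Lipschitz utility on these vectors. A workflow manager releases the next job after seeing how the earlier ones were served.

The variety of possible utilities matters. If the state is scalar and every bounded utility is monotone, as for $g(y,x)=\min\{y,x\}$, uniform convergence of empirical distribution functions already protects the empirical means. Our results concern general reward functions.

### B. Contributions

Define
$$\Psi(K,L,T)=\min\Big\{T,\ \sqrt{KLT},\ \sqrt K\,T^{3/4}\ln^{1/4}(1+KL/T)\Big\}.\tag{1}$$
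Theorems 1 and 2 show that $\Psi$ is the minimax regret up to logarithmic factors in $T$. Table I lists its regimes.

**Table I. Order of $\Psi$ when $T\ge K^2$**

| Number of states | Regret |
|---|---|
| $L\le K$ | $\sqrt{KLT}$ |
| $K\le L\le T/K$ | $K^{3/4}L^{1/4}\sqrt T$ |
| $L\ge T/K$ | $\min\{T,\ \sqrt K\,T^{3/4}\ln^{1/4}(1+KL/T)\}$ |

In the middle regime, our upper bound improves polynomially on both of the bounds that existing techniques provide (Section II). For example, with $K=2$ and $L=\sqrt T$, both give $\tilde O(T^{3/4})$, while the true rate is $T^{5/8}$. A single construction gives the lower bound in all three regimes.

Theorem 3 extends the characterization to every compact metric state space. On $[0,1]^D$, regret $\tilde O(\sqrt T)$ is attainable exactly when $D\le4$. Policies based on empirical means already lose this rate at $D=3$.

### C. Organization

Section II reviews earlier work and Section III defines the model. Section IV presents the policy for finite state spaces, and Section V gives the upper and lower bounds. Section VI treats metric state spaces, and Section VII concludes. The longer proofs are in the appendices.

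## II. Related Work

The model of [1] is an instance of contextual bandits with cross-learning. Balseiro et al. [2] prove $\tilde O(\sqrt{KT})$ regret for stochastic rewards when the contexts are i.i.d. or are chosen by an adversary before play begins. Schneider and Zimmert [3] treat adversarial losses with i.i.d. contexts of unknown law.

Two existing techniques apply to reactive contexts. The first is optimism over $\ell_1$ confidence balls, as in UCRL2 [4], which gives $\tilde O(\sqrt{KLT})$. Wu, Braverman and Yang [5] obtain a bound of this type, with a nearly matching lower bound, for reinforcement learning with adversarial preferences. Their model has at least as many unknown distributions as states, which corresponds to our regime $L\le K$.

The second technique is dimension-free. Rates of order $T^{3/4}$ go back to Abe and Long [6] and were generalized by Foster and Rakhlin [7]. In our model, running EXP4 [8] over a sequential cover gives $\tilde O(\sqrt K\,T^{3/4}\ln^{1/4}L)$. Our rule for choosing arms is the inverse gap weighting of [6], [7], applied to optimistic indices. Lemma 1 adapts their analysis.

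The closest recent work is by Jin [9], who nearly determines the minimax regret of $d$-dimensional linear bandits whose action menus may depend on the parameter and the history. For $K\le d$ actions and long horizons, the lower bound there is of order $K^{1/4}\sqrt{dT}$. We allow the contexts the same dependence. That model has scalar feedback, and embedding ours in it takes $d=KL$. The resulting rate exceeds $\sqrt{KLT}$, so it does not capture the value of observing states.

Overfitting by adaptively chosen queries is the subject of adaptive data analysis [10]. There the sample is hidden from the analyst, whereas here the context process sees all of it. We borrow from Hardt and Rothblum [11] the use of relative entropy to count badly answered queries. Maximum entropy estimation with interval constraints is studied in [12], and the projection inequality that we use is due to Csiszár [13].

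## III. Problem Formulation

Let $\mathcal X$ be the state space, $\mathcal Y$ the context space and $g:\mathcal Y\times\mathcal X\to[0,1]$ a known function. Arm $j\in\{1,\dots,K\}$ has an unknown law $\nu_j$ on $\mathcal X$. Its $s$-th pull reveals a state $x_{j,s}\sim\nu_j$, and all these states are independent. The horizon $T$ is known, $2\le K\le T$, and all maps are assumed measurable.

In trial $t$, a *context rule* produces $y_t$. The rule may depend on the laws $\nu_j$, on all earlier contexts, actions and revealed states, and on its own random seed. The agent sees $y_t$, pulls an arm $a_t$ and observes its state.

Write $f_t=g(y_t,\cdot)$ and $p(f)=\int f\,dp$, and let $\theta_{j,t}=\nu_j(f_t)$. The regret is
$$\mathfrak R(T)=\mathbb E\sum_{t=1}^T\Big(\max_j\theta_{j,t}-\theta_{a_t,t}\Big).$$
The comparison is made on the contexts that actually occur. For i.i.d. contexts, this is the regret of [1]. For $|\mathcal X|=L\ge2$, the minimax regret is
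$$\mathfrak R^*(K,L,T)=\sup_{\mathcal Y,\,g}\ \inf_{\text{policy}}\ \sup_{\text{laws, context rule}}\mathfrak R(T).$$

Let $f_{j,r}$ denote the function $f_t$ at the $r$-th pull of arm $j$, with $f_{j,r}=0$ if that pull never occurs. It is determined by the random seeds, the states of the other arms and $x_{j,1},\dots,x_{j,r-1}$. Hence
$$f_{j,r}\ \text{ is independent of }\ (x_{j,s})_{s\ge r}.\tag{2}$$

Throughout, we write
$$n=T/K,\qquad \lambda=2\ln(2T),\qquad \Lambda=n\ln(1+L/n).$$
The third term of (1) equals $\sqrt{KT}\,(K\Lambda)^{1/4}$.

## IV. Discrete States

### A. Plug-in Policies

Call a policy *plug-in* if it pulls each arm once and then chooses, possibly at random, using only the following: the trial index, the pull counts $m_j$, the range $G_t=\max f_t-\min f_t$, and the empirical mean of $f_t$ on each arm. DCB($\epsilon$) is the plug-in policy that maximizes the empirical mean plus $G_t\sqrt{(2+\epsilon)\ln t/m_j}$.

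**Proposition 1 (Limits of empirical means).** *Let $K=2$, and let every function $\mathcal X\to[0,1]$ be available as a context.*

*(a) Let $m^*=\lfloor4(2+\epsilon)\ln T\rfloor+1$. If $L\ge4m^*+1$, then DCB($\epsilon$) has regret at least $(T-m^*)/4$ on some instance.*

*(b) If $L\ge5$, then every plug-in policy has regret at least $\frac{T-2}{32}\min\{1,\sqrt{(L-3)/T}\}$ on some instance.*

The proof is in Appendix B. Thus $O(\ln T)$ states suffice to make the regret of DCB($\epsilon$) linear, and no choice of bonus improves on order $\min\{T,\sqrt{LT}\}$.

### B. Uniform Confidence Bounds

Before the $s$-th pull of an arm, its empirical law is within $\sqrt{(L+\lambda)/s}$ of the true law in total variation, with high probability. Intervals of this half-width are valid for all contexts simultaneously. They lead to regret $O(\sqrt{K(L+\lambda)T})$.

This approach charges every trial for the worst context. However, a context that exposes an estimation error also tells the agent which function to test. By (2), the next few states provide a valid test.

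### C. New Policy

Fix an arm and omit its index, so that $f_r$ and $x_r$ now refer to its $r$-th pull. Before its $s$-th pull, define the *forward confidence set*
$$\mathcal C_s=\Big\{p:\ \Big|p(f_r)-\frac1h\sum_{i=r}^{r+h-1}f_r(x_i)\Big|\le\sqrt{\frac\lambda h}\ \text{ for all } r,h\ge1 \text{ with } r+h\le s\Big\},\tag{3}$$
where $p$ ranges over the laws on $\mathcal X$. These sets are closed, convex and decreasing in $s$.

Let $k^*=\lfloor\log_2n\rfloor$. Pull $s$ belongs to epoch $k=\min\{\lfloor\log_2s\rfloor,k^*\}$. The *anchor* of epoch $k$ is the add-one estimate
$$q_k(x)=\frac{1+\#\{i<2^k:\ x_i=x\}}{2^k-1+L}.$$
The estimate used for pull $s$ is
$$p_s=\arg\min_{p\in\mathcal C_s}\mathrm{KL}(p\,\|\,q_k),\tag{4}$$
with $p_s=q_k$ if $\mathcal C_s$ is empty. We call the resulting policy RCB, for reactive contextual bandit.

**Algorithm 1: RCB**

*Parameters:* $\beta=(\lambda K\Lambda)^{1/4}$ and $\gamma=2\sqrt{KT/(42\beta^2)}$.

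In each trial $t$:

1. Observe $y_t$. For each arm $j$, let $s$ be the number of its next pull and $k$ the epoch of that pull. Set
$$c_{j,t}=p_{j,s}\big(g(y_t,\cdot)\big),\qquad w_{j,t}=\beta n^{1/4}2^{-3k/4}.$$
2. Put $U_j=c_{j,t}+w_{j,t}$, choose $\hat\jmath\in\arg\max_jU_j$, and put $\Gamma_j=U_{\hat\jmath}-U_j$.
3. Pull each arm $j\ne\hat\jmath$ with probability $\pi_j=1/(K+\gamma\Gamma_j)$, and pull $\hat\jmath$ with the remaining probability.
4. Observe the state and recompute (4) for the pulled arm.

The intervals in (3) with the same $r$ can be intersected. Each trial therefore requires one convex program with $L$ variables and at most $T$ interval constraints.

## V. Regret Analysis

The intervals $c_{j,t}\pm w_{j,t}$ can be too narrow to hold for all contexts. We control the total amount by which they fail.

A *tracker* is a rule that outputs a center $c_{j,t}$ and a width $w_{j,t}\ge0$ for each arm, given the history and $y_t$. Its *excess error* is
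$$e_{j,t}=\big(|c_{j,t}-\theta_{j,t}|-w_{j,t}\big)_+ .$$
The tracker has *budget* $(W,V)$, with $V>0$, if for all laws, context rules and policies,
$$\mathbb E\sum_tw_{a_t,t}\le W,\qquad \mathbb E\sum_te_{a_t,t}^2\le V.$$

**Lemma 1 (From trackers to regret).** *For a tracker with budget $(W,V)$, steps 2 and 3 of Algorithm 1 with $\gamma=2\sqrt{KT/V}$ give*
$$\mathfrak R(T)\le2\big(W+\sqrt{KTV}\big).$$

The next lemma is the source of the fourth root.

**Lemma 2 (Number of large errors).** *Fix an arm with law $\nu$ and an epoch $k$. Suppose that $\nu\in\mathcal C_s$ for all $s\le T$, and put $H=\mathrm{KL}(\nu\|q_k)$. For every $z>0$, the number of pulls $s$ made in this epoch with $|p_s(f_s)-\nu(f_s)|>z$ is at most*
$$34\lambda H/z^4.$$

Informally, an error of size $z$ is corrected within $O(\lambda/z^2)$ pulls, and each correction uses $\Omega(z^2)$ of the available relative entropy $H$. The anchor keeps $H$ small, of order at most $L/2^k$ in expectation.

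**Lemma 3 (Budgets).**

*(a) Step 1 of Algorithm 1 is a tracker with budget $(7\beta\sqrt{KT},\ 42\beta^2)$.*

*(b) The empirical mean, with width $\sqrt{(L+\lambda)/s}$ before pull $s$ and center $1/2$ when $s=1$, has budget $(2\sqrt{K(L+\lambda)T},\ 1)$.*

*(c) The constant center $1/2$ with width $1/2$ has budget $(T/2,\ 1)$.*

These lemmas are proved in Appendices C and D.

### A. Upper Bound on Regret

**Theorem 1 (Regret of RCB).** *For every reward function, all arm laws and every context rule, RCB satisfies*
$$\mathfrak R(T)\le28\,\lambda^{1/4}\sqrt K\,T^{3/4}\ln^{1/4}(1+KL/T).$$
*Moreover, one of the three trackers of Lemma 3, chosen from $K,L,T$ alone, satisfies*
$$W+\sqrt{KTV}\le14\sqrt\lambda\,\Psi(K,L,T).\tag{5}$$
*Consequently, $\mathfrak R^*(K,L,T)\le28\sqrt\lambda\,\Psi(K,L,T)$.*

*Proof.* For the three trackers, $W+\sqrt{KTV}$ is at most
$$14\beta\sqrt{KT},\qquad 3\sqrt{K(L+\lambda)T}\le5\sqrt{\lambda KLT},\qquad 2T,$$
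respectively. The smallest of these gives (5). Both regret bounds now follow from Lemma 1. ∎

### B. Lower Bound

**Theorem 2 (Minimax lower bound).** *If $\Psi(K,L,T)\ge400\sqrt{KT\ln K}$, then*
$$\mathfrak R^*(K,L,T)\ge\Psi(K,L,T)/2048.$$
*In all cases, $\mathfrak R^*(K,L,T)\ge c\,\Psi(K,L,T)/\sqrt{\ln K}$ for a universal constant $c>0$.*

*Proof sketch.* The full proof is in Appendix E. Suppose here that $L\le n$. Each arm has about $L$ hidden signs, and each sign biases the states by $\eta\asymp\sqrt{L/n}$. This bias is too small for most signs to be learned.

Time is divided into phases. In each phase, the context is a noisy copy, with correlation about $\kappa$, of the signs of a secret arm. The signs are first centered at their posterior means. The context is then exactly uniform given the history, so it does not identify the secret arm.

The secret arm is better than the others by about $\eta\kappa$. Finding it takes about $K/(\eta\kappa)^2$ trials, so about $L\kappa^2$ phases fill the horizon. Each arm can be used about $\kappa^{-2}$ times before the contexts reveal its signs. We therefore need $L\kappa^2\lesssim K\kappa^{-2}$. The choice $\kappa\asymp\min\{1,(K/L)^{1/4}\}$ gives regret of order $T\eta\kappa\asymp\Psi$.

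**Remark 1.** When $L\ge\lambda$ and the first condition of Theorem 2 holds, the upper and lower bounds differ by a factor of only $O(\ln^{1/4}T)$.

**Remark 2.** The lower bound also holds if the context rule sees only actions and rewards. The construction has $g\in\{0,1\}$. Replace $g$ by $(1-\zeta)g+\zeta\iota(x)$, where $\iota:\mathcal X\to[0,1]$ is injective and $0<\zeta<1/2$. The reward then determines the state, and the regret changes by at most $2\zeta T$, which can be made arbitrarily small.

## VI. Continuous States

Let $\mathcal X$ be a compact metric space of diameter $1$. Let $\mathfrak R^*(K,\mathcal X,T)$ be the minimax regret over reward functions for which every $g(y,\cdot)$ is $1$-Lipschitz. No regularity in $y$ is assumed.

For $0<r\le1$, let $N(r)\ge2$ be the largest size of a subset of $\mathcal X$ whose pairwise distances are at least $r$. Put
$$\Psi_{\mathcal X}=\sup_{0<r\le1}\ r\,\Psi\big(K,N(r),T\big).$$

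**Theorem 3 (Metric state spaces).** *There are universal constants $c,C>0$ such that*
$$\frac{c\,\Psi_{\mathcal X}}{\sqrt{\ln K}}\ \le\ \mathfrak R^*(K,\mathcal X,T)\ \le\ C(\ln T)^{3/2}\,\Psi_{\mathcal X}.$$

*Proof.* For the lower bound, place the instances of Theorem 2 on an $r$-separated set of size $N(r)$ and multiply the rewards by $r$. Any function from this set to $[0,r]$ is $1$-Lipschitz, and it extends to a $1$-Lipschitz function $\mathcal X\to[0,r]$. The regret is multiplied by $r$. Now take the supremum over $r$.

For the upper bound, let $I=\lceil\log_2T\rceil$ and $r_i=2^{-i}$ for $0\le i\le I$. Let $A_i$ be an $r_i$-separated set of size $N(r_i)$. By maximality, every point lies within $r_i$ of $A_i$.

Let $\phi_I(x)$ be a nearest point of $A_I$ to $x$. Recursively, let $\phi_{i-1}(x)$ be a nearest point of $A_{i-1}$ to $\phi_i(x)$. Ties are broken in a fixed order. For every $1$-Lipschitz $f:\mathcal X\to[0,1]$,
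$$f(x)=f(\phi_0(x))+\sum_{i=1}^I\big[f(\phi_i(x))-f(\phi_{i-1}(x))\big]+\mathrm{rem}(x),\qquad|\mathrm{rem}(x)|\le1/T.$$
For each $i\ge0$, the level-$i$ term depends on $x$ only through $\phi_i(x)$ and lies in $[-2r_i,2r_i]$. Write it as $4r_if^{(i)}(\phi_i(x))-2r_i$, with $f^{(i)}:A_i\to[0,1]$.

At level $i$, run the tracker from (5) on the states $\phi_i(x_{j,s})$ and the functions $f_t^{(i)}$. Its budget $(W_i,V_i)$ remains valid, because the proof of Lemma 3 uses only property (2) and the fact that each arm's states are i.i.d. Combine the levels by setting
$$c_{j,t}=\sum_i\big(4r_ic^{(i)}_{j,t}-2r_i\big),\qquad w_{j,t}=\frac1T+\sum_i4r_iw^{(i)}_{j,t}.$$
Then $e_{j,t}\le\sum_i4r_ie^{(i)}_{j,t}$. By Minkowski's inequality, the combined tracker has a budget with
$$W=1+\sum_i4r_iW_i,\qquad \sqrt V=\sum_i4r_i\sqrt{V_i}.$$
Lemma 1 and (5) give $\mathfrak R(T)\le2+112\sqrt\lambda\,(I+1)\,\Psi_{\mathcal X}$. Since $\Psi_{\mathcal X}\ge1$, the claim follows. ∎

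**Corollary 1 (Vector states).** *Let $\mathcal X=[0,1]^D$ with the maximum norm, and let $T\ge K^2$. Up to powers of $\ln T$ and constants depending on $D$, the minimax regret is*
$$\sqrt{KT}\times\begin{cases}1,&D\le2,\\ K^{1/2-1/D},&2\le D\le4,\\ K^{1/4}(T/K)^{1/4-1/D},&D\ge4.\end{cases}$$

*Proof.* Here $r^{-D}\le N(r)\le(2/r)^D$, so $\Psi_{\mathcal X}$ has the order of $\sup_{L\ge1}L^{-1/D}\Psi(K,L,T)$. After division by $\sqrt{KT}$, the expression in the supremum has order $L^{1/2-1/D}$ on $[1,K]$ and order $K^{1/4}L^{1/4-1/D}$ on $[K,n]$. For $L>n$, it is at most a constant times its value at $n$, because $u^{-1/D}\ln^{1/4}(1+u)$ is bounded for $u\ge1$. The three cases correspond to $L=1$, $L=K$ and $L=n$. ∎

**Remark 3.** The same embedding, applied to Proposition 1(b) with $L\asymp T$, shows that every plug-in policy has regret $\Omega(T^{1-1/D})$ for two arms. At $D=4$ this is $T^{3/4}$, while the optimum is $\tilde\Theta(\sqrt T)$.

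## VII. Conclusion

We have determined, up to logarithmic factors in the horizon, the cost of letting contexts react to past arm states when the reward function is known. For a fixed number of arms and $L\le T$ states, the regret grows by a factor $L^{1/4}$. For Lipschitz rewards on vector states, regret $\tilde O(\sqrt T)$ survives through dimension four.

Our bounds are worst-case over the reward function, and a characterization for each fixed $g$ remains open. We also do not know whether one policy can attain these rates while keeping $\tilde O(\sqrt{KT})$ regret on non-reactive contexts.

## References

[1] P. Sakulkar and B. Krishnamachari, "Stochastic contextual bandits with known reward functions," arXiv:1605.00176, 2016.

[2] S. Balseiro, N. Golrezaei, M. Mahdian, V. Mirrokni and J. Schneider, "Contextual bandits with cross-learning," arXiv:1809.09582, 2018.

[3] J. Schneider and J. Zimmert, "Optimal cross-learning for contextual bandits with unknown context distributions," arXiv:2401.01857, 2024.

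[4] T. Jaksch, R. Ortner and P. Auer, "Near-optimal regret bounds for reinforcement learning," *JMLR*, 2010.

[5] J. Wu, V. Braverman and L. F. Yang, "Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning," *NeurIPS*, 2021.

[6] N. Abe and P. M. Long, "Associative reinforcement learning using linear probabilistic concepts," *ICML*, 1999.

[7] D. J. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," *ICML*, 2020.

[8] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[9] T. Jin, "Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets," arXiv:2609.15170, 2026.

[10] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, "Preserving statistical validity in adaptive data analysis," *STOC*, 2015.

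[11] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," *FOCS*, 2010.

[12] M. Dudík, S. J. Phillips and R. E. Schapire, "Performance guarantees for regularized maximum entropy density estimation," *COLT*, 2004.

[13] I. Csiszár, "I-divergence geometry of probability distributions and minimization problems," *Ann. Probab.*, 1975.

## Appendix A: Standard Facts

**Hoeffding's inequality.** An average of $h$ i.i.d. variables in $[0,1]$ exceeds its mean by $u$ or more with probability at most $e^{-2hu^2}$. The same holds for the lower tail.

**Pinsker's inequality.** If $f$ takes values in $[0,1]$, then $\mathrm{KL}(p\|q)\ge2(p(f)-q(f))^2$.

**Projection inequality [13].** Let $q$ have full support on a finite set, and let $p^*$ minimize $\mathrm{KL}(\cdot\|q)$ over a nonempty closed convex set $\mathcal C$ of laws. Then every $p\in\mathcal C$ satisfies
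$$\mathrm{KL}(p\|q)\ge\mathrm{KL}(p\|p^*)+\mathrm{KL}(p^*\|q).$$

**Bandit lower bound [8].** There is a universal $c_0>0$ such that, for $2\le K\le T$, every policy has regret at least $c_0\sqrt{KT}$ on some $K$-armed Bernoulli bandit.

## Appendix B: Proof of Proposition 1

In both parts, arm 1 is always in a state $x_0$, and every context has $f_t(x_0)=1/2$.

*(a)* Let arm 2 be uniform on the other $L-1$ states. On these states, let $f_t$ be $0$ if the state has already been observed and $1$ otherwise.

The empirical means of the two arms are $1/2$ and $0$, and $G_t\le1$. After initialization, DCB($\epsilon$) can therefore pull arm 2 only when $m_2\le4(2+\epsilon)\ln T$. So it pulls arm 2 at most $m^*$ times. The true mean of arm 2 is then always at least $3/4$, and each pull of arm 1 costs at least $1/4$.

*(b)* Reserve two states that never occur and give them rewards $0$ and $1$, so that $G_t=1$. Let arm 2 have the uniform law $\nu$ on the remaining $N=L-3$ states, and let $\hat\nu$ be its current empirical law.

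In each trial $t\ge3$, put $A=\{x:\hat\nu(x)<\nu(x)\}$ and draw a fresh uniform sign $\tau$. On the support of $\nu$, set
$$f_t(x)=\tfrac12+\tfrac\tau2\big(\mathbf 1_A(x)-\hat\nu(A)\big).$$
Both empirical means equal $1/2$, so the actions are independent of all the states and signs. The true mean of arm 2 is $\frac12+\frac\tau2\mathrm{TV}(\hat\nu,\nu)$. The expected regret in this trial is therefore $\frac14\mathbb E\,\mathrm{TV}(\hat\nu,\nu)$.

Condition on the number $m\le T$ of earlier pulls of arm 2. Let $X$ be a centered $\mathrm{Bin}(m,1/N)$ variable. Its variance $v$ is at least $m/(2N)$, and $\mathbb EX^4\le3v^2+v$. By Hölder's inequality,
$$\mathbb E|X|\ge\frac{v^{3/2}}{(3v^2+v)^{1/2}}\ge\tfrac12\min\{v,\sqrt v\}.$$
Hence $\mathbb E\,\mathrm{TV}(\hat\nu,\nu)=\frac N{2m}\mathbb E|X|\ge\frac18\min\{1,\sqrt{N/T}\}$. Summing over $t\ge3$ proves the claim. ∎

## Appendix C: Proof of Lemma 1

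Condition on the history and the current context, and omit $t$. By the definition of excess error,
$$U_j-2w_j-e_j\le\theta_j\le U_j+e_j.$$
For a best arm $j^*$, this gives
$$\theta_{j^*}-\sum_j\pi_j\theta_j\le e_{j^*}-\Gamma_{j^*}+\sum_j\pi_j(\Gamma_j+2w_j+e_j).$$

The choice of $\pi$ gives $\sum_j\pi_j\Gamma_j\le(K-1)/\gamma$. Since $\pi_{\hat\jmath}\ge1/K$, it also gives $1/\pi_j\le K+\gamma\Gamma_j$ for every $j$. The inequality $e\le1/u+ue^2/4$, valid for $u>0$, now yields
$$e_{j^*}\le\frac K\gamma+\Gamma_{j^*}+\frac\gamma4\pi_{j^*}e_{j^*}^2,\qquad\sum_j\pi_je_j\le\frac1\gamma+\frac\gamma4\sum_j\pi_je_j^2.$$
The conditional regret is therefore at most
$$\frac{2K}\gamma+2\sum_j\pi_jw_j+\frac\gamma2\sum_j\pi_je_j^2.$$
Summing over trials gives $\mathfrak R(T)\le2KT/\gamma+2W+\gamma V/2$. Substituting $\gamma$ completes the proof. ∎

## Appendix D: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* The count is zero for $z\ge1$, so let $z<1$. Let $\mathcal I$ be the interval of pulls actually made in the epoch. For this proof only, set $p_s=\nu$ for all $s$ after the end of $\mathcal I$.

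Put $\Phi_s=\mathrm{KL}(p_s\|q_k)$. Since $\nu$ is feasible in (4), we have $0\le\Phi_s\le H$. Let
$$h=\lceil16\lambda/z^2\rceil\le17\lambda/z^2.$$
For $s\in\mathcal I$, the law $p_{s+h}$ lies in $\mathcal C_s$. The projection inequality and Pinsker's inequality give
$$\Phi_{s+h}-\Phi_s\ge2\big(p_{s+h}(f_s)-p_s(f_s)\big)^2.\tag{6}$$

If $s+h\in\mathcal I$, then both $p_{s+h}$ and $\nu$ satisfy the constraint in (3) indexed by $(s,h)$. Otherwise $p_{s+h}=\nu$. In either case,
$$|p_{s+h}(f_s)-\nu(f_s)|\le2\sqrt{\lambda/h}\le z/2.$$
So whenever $|p_s(f_s)-\nu(f_s)|>z$, the right side of (6) is at least $z^2/2$.

All the increments in (6) are nonnegative. Telescoping along the residue classes modulo $h$ gives $\sum_{s\in\mathcal I}(\Phi_{s+h}-\Phi_s)\le hH$. The count is therefore at most $2hH/z^2\le34\lambda H/z^4$. ∎

*Proof of Lemma 3(a).* Write $w_k=\beta n^{1/4}2^{-3k/4}$ for the width in epoch $k$.

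*a) Widths.* Each arm has at most $2^k$ pulls in epoch $k<k^*$, and $n/2<2^{k^*}\le n$. Hence
$$\sum_tw_{a_t,t}\le K\sum_{k<k^*}2^kw_k+Tw_{k^*}\le\Big(\frac1{2^{1/4}-1}+2^{3/4}\Big)\beta\sqrt{KT}\le7\beta\sqrt{KT}.$$

*b) Feasibility.* By (2) and Hoeffding's inequality, $\nu_j$ violates a given constraint in (3) with probability at most $2e^{-2\lambda}$. There are at most $KT^2\le T^3$ triples $(j,r,h)$. So the event $\mathcal E$ that no violation occurs has probability at least $1-1/T$.

*c) Anchors.* The anchor $q_k$ is a function of an arm's first $2^k-1$ states, so it is defined whether or not the epoch is reached. We use the classical bound for the add-one estimate. If $Z\sim\mathrm{Bin}(m,u)$ with $u>0$, then $\mathbb E[1/(Z+1)]\le1/((m+1)u)$. By Jensen's inequality,
$$\mathbb E\,\mathrm{KL}(\nu\|q_k)\le\sum_{x:\,\nu(x)>0}\nu(x)\ln\mathbb E\frac{\nu(x)}{q_k(x)}\le\ln\Big(1+\frac L{2^k}\Big)\le\frac\Lambda{2^k}.$$
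The last step uses $2^k\le n$ and the fact that $u\ln(1+L/u)$ increases with $u$.

*d) Excess errors.* On $\mathcal E$, Lemma 2 bounds the sum of squared excess errors of one arm in epoch $k$ by
$$\int_{w_k}^\infty2(z-w_k)\,\frac{34\lambda H}{z^4}\,dz\le\frac{12\lambda H}{w_k^2}.$$
Off $\mathcal E$, the sum over all trials is at most $T$. Therefore
$$\mathbb E\sum_te_{a_t,t}^2\le1+\frac{12\lambda K\Lambda}{\beta^2\sqrt n}\sum_{k\le k^*}2^{k/2}\le1+41\beta^2\le42\beta^2,$$
where we used $\beta^4=\lambda K\Lambda\ge1$. ∎

*Proof of Lemma 3(b) and (c).* Before pull $s\ge2$, the empirical law is based on $s-1\ge s/2$ states. Apply Hoeffding's inequality to all $2^L$ subsets of $\mathcal X$. The total variation error exceeds $\sqrt{(L+\lambda)/s}$ with probability at most $2^Le^{-(L+\lambda)}\le e^{-\lambda}$.

Outside this event the excess error is zero, as it is for $s=1$. Each pair $(j,s)$ contributes at most $1$, so the expected sum of squared excess errors is at most $KTe^{-\lambda}\le1$.

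If arm $j$ is pulled $m_j$ times in total, the widths sum to at most
$$2\sqrt{L+\lambda}\sum_j\sqrt{m_j}\le2\sqrt{K(L+\lambda)T}.$$
This proves (b). In (c), the excess error is always zero. ∎

## Appendix E: Proof of Theorem 2

Write $\Psi=\Psi(K,L,T)$. If $\Psi<400\sqrt{KT\ln K}$, the second claim follows from the Bernoulli lower bound in Appendix A, which uses two states and one context. Assume from now on that $\Psi\ge400\sqrt{KT\ln K}$.

*a) Parameters.* Set
$$d=\lfloor\min\{L/2,n\}\rfloor,\qquad B=\lfloor\log_2(L/d)\rfloor,\qquad\eta=\tfrac14\sqrt{d/n},$$
$$\kappa=\tfrac14\min\{1,(KB/d)^{1/4}\},\qquad P=\lceil3d\kappa^2\rceil,\qquad\ell=\lfloor T/P\rfloor.$$
Then $d,B\ge1$, $d2^B\le L$ and $\eta,\kappa\le1/4$. Also $d\ge\min\{L,n\}/4$.

We claim that $Bd\ge\Lambda/8$. If $L\le2n$, this follows from $d\ge L/4\ge\Lambda/4$. If $L>2n$, it follows from $d\ge n/2$ and $B\ge\frac12\log_2(L/n)\ge\frac14\ln(1+L/n)$. Consequently,
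$$\kappa\sqrt d=\tfrac14\min\{\sqrt d,(KBd)^{1/4}\}\ge\frac{\Psi}{8\sqrt{KT}}\ge50\sqrt{\ln K}.\tag{7}$$
In particular $d\kappa^2\ge1$, so $P\le4d\kappa^2\le T$ and $P\ell\ge T/2$. The definitions and (7) now give
$$\frac{T\eta^2}{Kd}+\frac{P\kappa^2}{KB}\le\frac1{16}+\frac1{64}\le\frac18,\qquad\frac{\eta^2\kappa^2\ell}K\le\frac1{48},\qquad\frac{1+\sqrt{2\ln K}}{\sqrt d}\le\frac\kappa{16}.\tag{8}$$

*b) Arms and rewards.* A state is a pair $(i,\xi)\in[d]\times\{\pm1\}^B$. Any remaining states are unused and have reward $0$. Draw independent uniform signs $\sigma_{jbi}$ for $j\in[K]$, $b\in[B]$ and $i\in[d]$.

Under $\nu_j$, the index $i$ is uniform. Given $i$, the coordinates $\xi_b$ are independent with means $\eta\sigma_{jbi}$.

A context is a pair $(b,v)\in[B]\times\{\pm1\}^d$, and
$$g\big((b,v),(i,\xi)\big)=\frac{1+v_i\xi_b}2.$$
The mean reward of arm $j$ is then $\frac12+\frac\eta2S_j$, where
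$$S_j=\frac1d\sum_iv_i\sigma_{jbi}.$$

*c) The context rule.* There are $P$ phases of $\ell$ trials each. Let $\mathcal G$ be the *extended history*, which consists of the contexts, actions and revealed states, together with the secret arms drawn so far. Put $\mu_{jbi}=\mathbb E[\sigma_{jbi}\mid\mathcal G]$.

At the start of a phase, draw a secret arm $J\in[K]$ and a block $b\in[B]$, uniformly and independently of the past and of $\sigma$. Then draw the coordinates of $v$ independently, with
$$\Pr(v_i=u\mid\sigma,\mathcal G,J,b)=\frac{1+\kappa u(\sigma_{Jbi}-\mu_{Jbi})}2,\qquad u=\pm1.\tag{9}$$
Present $(b,v)$ throughout the phase. Any trials after the last phase repeat its context and contribute nonnegative regret.

As a function of $\sigma$, the likelihood of an extended history is proportional to a product of factors (9) and factors $1+\eta\xi_b\sigma_{jbi}$. Each factor involves a single sign, so the signs remain independent given $\mathcal G$. The policy contributes no factor that depends on $\sigma$. Thus $\mu$, and with it the context rule, can be computed without knowing the policy.

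We bound the regret averaged over $\sigma$. By conditioning on the policy's seed, we may assume that the policy is deterministic.

*d) Most signs remain uncertain.* Each $\mu_{jbi}$ is a martingale starting at $0$. A pull updates $B$ of these means. By Bayes' rule, each increment has the form
$$\frac{\eta\xi_b(1-\mu^2)}{1+\eta\mu\xi_b}.$$
Given the past and the observed index $i$, its second moment is $\eta^2(1-\mu^2)^2/(1-\eta^2\mu^2)\le\eta^2$.

A new context updates $d$ of the means, each by $\kappa v_i(1-\mu^2)$. By orthogonality of martingale increments and (8), at the start of every phase,
$$\mathbb E\,\frac1{KBd}\sum_{j,b,i}\mu_{jbi}^2\le\frac{TB\eta^2+Pd\kappa^2}{KBd}\le\frac18.\tag{10}$$

*e) The secret arm is better.* Fix a phase. From here on, $\mathcal G$ and $\mu$ refer to the moment just before its $J$ and $b$ are drawn.

Given $(\mathcal G,J,b)$, the products $v_i\sigma_{Jbi}$ are independent signs with means $\kappa(1-\mu_{Jbi}^2)$. Their average $S_J$ has conditional variance at most $1/d$. Since $J$ and $b$ are uniform, (10) gives
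$$\mathbb E|S_J-\kappa|\le\frac\kappa8+\frac1{\sqrt d}.\tag{11}$$

Averaging (9) over the posterior shows that, given $(\mathcal G,J,b)$, the vector $v$ is uniform on $\{\pm1\}^d$. It is also conditionally independent of the signs of the other arms. So each $S_j$ with $j\ne J$ is distributed as an average of $d$ uniform signs. Let $S^+=\max\{0,\max_{j\ne J}S_j\}$. The sub-Gaussian maximal inequality gives
$$\mathbb ES^+\le\sqrt{2\ln K/d}.\tag{12}$$

*f) The secret arm is hard to find.* Condition on $(\mathcal G,b,v)$. Since $v$ is uniform for every value of $J$, the secret arm is still uniform.

Let $\mathbb P_j$ be the law of the observations in this phase given $J=j$. Let $\mathbb P_0$ be their law when the signs are instead independent with means $\mu$, with the same past and the same context. The law of the signs under $\mathbb P_j$ is obtained from that under $\mathbb P_0$ by weighting each $\sigma_{jbi}$, $i\in[d]$, by the factor
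$$1+\kappa v_i(\sigma_{jbi}-\mu_{jbi})\ge\tfrac12.$$

After any observations within the phase, the two posteriors are still product laws, and they differ by these same factors up to normalization. If $\sigma_{jbi}$ has current posterior mean $u$ under $\mathbb P_0$, then its mean under $\mathbb P_j$ is
$$u'=u+\frac{\kappa v_i(1-u^2)}{1+\kappa v_i(u-\mu_{jbi})}.$$
Hence $|u'-u|\le2\kappa$.

The two conditional laws of the next state therefore agree unless arm $j$ is pulled. In that case, given the index $i$, they differ only in the coordinate $\xi_b$, whose means are $\eta u$ and $\eta u'$. Relative entropy is at most the $\chi^2$ divergence, so this pull contributes at most
$$\frac{\eta^2(u-u')^2}{1-\eta^2u'^2}\le6\eta^2\kappa^2.$$
There are $\ell$ pulls in the phase, so the chain rule gives
$$\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le6\eta^2\kappa^2\ell.$$
For any trial $t$ of the phase, Pinsker's inequality, the Cauchy–Schwarz inequality and (8) yield
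$$\frac1K\sum_j\mathbb P_j(a_t=j)\le\frac1K+\sqrt{\frac{3\eta^2\kappa^2\ell}K}\le\frac34.$$
Removing the conditioning, we obtain
$$\Pr(a_t\ne J)\ge\tfrac14.\tag{13}$$

*g) Regret.* In every trial of the phase,
$$\max_jS_j-S_{a_t}\ \ge\ (S_J-S_{a_t})\,\mathbf 1\{a_t\ne J\}\ \ge\ \kappa\,\mathbf 1\{a_t\ne J\}-|S_J-\kappa|-S^+.$$
By (8) and (11)–(13), the right side has expectation at least $\kappa/4-\kappa/8-\kappa/16=\kappa/16$.

Each of the $P\ell\ge T/2$ trials therefore has expected regret at least $\eta\kappa/32$. By (7), the regret averaged over $\sigma$ is at least
$$\frac{\eta\kappa T}{64}=\frac{\kappa\sqrt{dKT}}{256}\ge\frac{\Psi}{2048}.$$
For every policy, some fixed $\sigma$, with its context rule (9), has regret at least this average. ∎
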